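# Multi-armed bandits with two or more budget constraints admit no consistent policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-armed stochastic bandits in which the total consumption of $m$ resources must respect budgets proportional to the horizon $T$ (bandits with knapsacks). Regret is measured against the best policy that knows the arm distributions. Without constraints, or with constraints on individual arms, one policy has logarithmic regret on every fixed instance. We prove that this fails under budget constraints. For $m=3$, we give a family of three-armed instances such that any policy, on almost every member of the family, has regret of order $\sqrt T$ at infinitely many horizons. The worst-case rate is thus unavoidable even when the instance is fixed before the horizon. For $m=2$, no policy has regret $O(T^p)$ on every instance, for any $p<1/6$. Both thresholds in $m$ are sharp: polylogarithmic regret on every instance is possible for $m=1$, and regret $o(\sqrt T)$ on every instance is possible for $m=2$.

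**Keywords:** constrained bandits · bandits with knapsacks · regret minimization · consistency

## 1 Introduction

In a stochastic multi-armed bandit (MAB) problem, a learner repeatedly samples one of finitely many unknown distributions. Its regret is the reward it loses by not knowing them in advance. If the instance may be chosen after the horizon $T$, the best possible regret is of order $\sqrt T$. If the instance is fixed and $T$ grows, a single policy achieves $O(\log T)$ on every instance (Lai and Robbins, 1985). The theory of the second regime is built on *consistent* policies, whose regret is $o(T^p)$ for every $p>0$ and every instance.

Most applications involve several criteria. Kagrecha, Nair and Jagannathan (2020) showed that the logarithmic theory survives when the best arm is defined by optimizing one attribute under constraints on $m$ others. Their algorithms cover feasible and infeasible instances, and extra constraints cost only additive terms in the regret.

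Often, however, a constraint applies to a total. A wireless node has a battery, and it can afford an expensive channel if it also uses a cheap one. The standard model for this is *bandits with knapsacks* (Badanidiyuru, Kleinberg and Slivkins, 2018). Its worst-case regret is well understood. Flajolet and Jaillet (2015) began the search for a general logarithmic theory, and such bounds are known under conditions on the instance, typically non-degeneracy of an underlying linear program. This leaves a basic question: does a consistent policy exist?

We show that the answer is no as soon as there are two resources. With three resources, no policy even improves on $\sqrt T$ for all fixed instances. We also give an algorithm which shows that two and three are the exact thresholds for these failures.

The obstruction is that an informed policy controls the *noise* in its consumption as well as the mean. On degenerate instances, this control is worth order $\sqrt T$, and the correct control varies with the unknown parameters. With three resources, it depends on them more finely than $T$ samples can reveal. With two, it depends on a parameter that is costly to learn.

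Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the two lower bounds, which are our main results. Section 5 draws the classification for general $m$. Proofs are in the appendices.

**Related literature:** Badanidiyuru et al. (2018) and Agrawal and Devanur (2014) obtain worst-case regret $\tilde O(\sqrt T)$. Logarithmic bounds appear in Flajolet and Jaillet (2015), Sankararaman and Slivkins (2021), Li, Sun and Ye (2021), and Kumar and Kleinberg (2022). In particular, Li et al. cover any number of resources when the linear program has a unique, non-degenerate solution.

Three kinds of $\sqrt T$ lower bound are known, and none rules out consistency in our model.

- Sankararaman and Slivkins (2021) use pairs of nearby instances that depend on $T$.
- In degenerate allocation problems, the linear program can exceed the optimal expected reward by order $\sqrt T$ (Bumpensanti and Wang, 2020). This loss is shared by the informed policy.
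- Babaioff et al. (2015) prove a distribution-dependent bound for pricing with a continuum of arms.

Our bounds hold with finitely many arms, on fixed instances, and against the optimal policy itself.

Several of our tools are borrowed. The regret decomposition refines Proposition 1 of Li et al. (2021). The re-solving rule and its analysis adapt the compensated coupling of Vera and Banerjee (2021). The noise control problem is governed by Peng's (2019) central limit theorem; Chen, Epstein and Zhang (2023) use related limits to choose between arms with equal means. The passage from two nearby instances to almost every instance follows the classical treatment of superefficiency (Bahadur, 1964). Studying a two-operator Bellman equation through the difference of the operators goes back to Brézis and Evans (1979).

## 2 Problem formulation

There are $K$ arms and $m$ resources. Time is not counted as a resource. A pull of arm $k$ returns a reward in $[0,1]$ and a consumption vector in $[0,1]^m$, drawn jointly from $\nu(k)$ and independently of the past. Write $r_k$ for the mean reward, and $c_k$ and $\Sigma_k$ for the mean and covariance of the consumption. An additional *null arm* $0$ always returns zeros.

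The budget is $T\tau$ for a fixed $\tau\in(0,1]^m$. Let $I_t$ be the arm pulled in round $t$, let $C_t$ be its consumption, and let $B_t=T\tau-\sum_{s\le t}C_s$. If a coordinate of $B_t$ becomes negative, that round's reward is forfeited and only the null arm may be pulled afterwards. Let $N_k$ be the number of pulls of arm $k$ in the $T$ rounds. A policy knows $K$, $\tau$ and $T$, and may randomize.

**Regret and consistency:** Let $\mathrm{OPT}_T(\nu)$ be the supremum over all policies of the expected total reward on $\nu$. The regret $\mathrm{Reg}_T(\nu)$ of a policy is $\mathrm{OPT}_T(\nu)$ minus its expected total reward. The policy is *consistent* if $\mathrm{Reg}_T(\nu)=o(T^p)$ for every $\nu$ and every $p>0$.

**Linear relaxation:** For $B\ge0$, let
$$\mathrm{LP}(n,B)=\max\Big\{\sum_{k=0}^K r_kx_k:\ x\ge0,\ \sum_k x_k=n,\ \sum_k x_kc_k\le B\Big\}.$$
Put $v=\mathrm{LP}(1,\tau)$, and let $\mathcal X^*$ be the set of mixtures attaining $v$. By duality,
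$$v=\min_{y\ge0}g(y),\qquad g(y)=\max_{0\le k\le K}\{r_k-y\cdot(c_k-\tau)\}.$$
The set $Y$ of minimizers is a polytope, since $g(y)\ge y\cdot\tau$.

For $y\in Y$, the *gap* of arm $k$ is $\Delta_k(y)=v-r_k+y\cdot(c_k-\tau)\ge0$. An arm is *free* if its gap vanishes on all of $Y$. By complementary slackness, every $x\in\mathcal X^*$ is supported on free arms, and its slack $\tau-\sum_kx_kc_k$ is orthogonal to $Y$.

**Regret decomposition:** Define
$$D=Tv-\sum_kr_kN_k,\qquad W=\sum_{t\le T}(C_t-c_{I_t}),\qquad \varphi(w)=\max_{y\in Y}y\cdot w .$$
The expected reward is within $1$ of $Tv-\mathbb E D$. So the regret is within $1$ of $\mathbb ED$ minus the infimum of $\mathbb ED$ over all policies. Expanding the gaps gives
$$D=y\cdot W+\sum_kN_k\Delta_k(y)+y\cdot B_T\qquad\text{for every }y\in Y. \tag{1}$$
We define the *excess* $H$ by
$$D=\varphi(W)+H. \tag{2}$$
Since $B_T\ge-\mathbf 1$, identity (1) gives $H\ge-\max_{y\in Y}\|y\|_1$. The term $\varphi(W)$ is the price of the consumption noise. It has mean zero if $Y$ is a point, and can otherwise have mean of order $\sqrt T$.

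**Noise control:** Given finitely many centered random vectors $\xi_k$ in $\mathbb R^2$, set
$$V_0=\varphi,\qquad V_{n+1}(z)=\min_k\mathbb E\,V_n(z+\xi_k). \tag{3}$$
Then $V_n(z)$ is the least expected value of $\varphi$ at the end of an $n$-step walk from $z$ whose step laws are chosen adaptively. We use the following known facts.

**Lemma 1** (Peng, 2019, Chapter 2 and Appendix C; Krylov, 1987). *Let $\varphi$ be the support function of a polytope in $\mathbb R^2$. Let the $\xi_k$ have finite third moments and covariances $\Sigma_k$, and put $\mathcal L_k=\frac12\operatorname{tr}(\Sigma_k\nabla^2)$.*

*(a) As $n\to\infty$, $\sqrt{s/n}\,V_n(\sqrt{n/s}\,z)\to U(z,s)$, where $U$ is the viscosity solution of*
$$\partial_sU=\min_k\mathcal L_kU,\qquad U(\cdot,0)=\varphi .$$
*The function $U$ is uniformly Lipschitz in $z$, satisfies $|U(z,s)-\varphi(z)|=O(\sqrt s)$ uniformly in $z$, and obeys $U(\lambda z,\lambda^2s)=\lambda U(z,s)$ for $\lambda>0$.*

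*(b) If every $\Sigma_k$ is positive definite, then $\partial_sU$ and $\nabla^2U$ exist, and are bounded and uniformly continuous on $\mathbb R^2\times[\eta,1/\eta]$ for each $\eta\in(0,1)$.*

## 3 Constrained regret minimization

This section shows what can be achieved on every instance. The algorithm estimates the arms, steers the noise, and then repeatedly re-solves the linear program. Let $\ell=\log T$ and $\varepsilon=1/\ell$.

**Algorithm 1.**

1. *Explore.* Pull each arm $\lceil\ell^4\rceil$ times and form the empirical quantities $\hat r_k,\hat c_k,\hat\Sigma_k$. These are zero for the null arm and are never updated.

2. *Steer (only if $m=2$) until round $T-\lceil T/\log\ell\rceil$.* Let $\hat g$ be the empirical version of $g$, and set
$$\hat v=\min_{y\ge0}\hat g(y),\qquad \hat Y=\{y\ge0:\hat g(y)\le\hat v+\sqrt\varepsilon\},$$
$$\hat{\mathcal K}=\{k:\ \hat v-\hat r_k+y\cdot(\hat c_k-\tau)\le\varepsilon^{1/4}\text{ for all }y\in\hat Y\}.$$

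   (a) If $|\hat c_k-\tau|\le\varepsilon$ for all $k\in\hat{\mathcal K}$, split the step into $J=\lceil\sqrt\ell\rceil$ blocks of equal length $L$. Give the fewer than $J$ leftover rounds to any arm of $\hat{\mathcal K}$. Solve (3) for $J$ steps, with step laws $\mathcal N(0,\hat\Sigma_k)$, $k\in\hat{\mathcal K}$, and the support function of $\hat Y$ as terminal cost. Throughout each block, pull the arm that this solution prescribes at the state $L^{-1/2}\sum(C_t-\tau)$, where the sum runs over earlier blocks.

   (b) Otherwise, let $\hat\sigma_k^2=\max_{y,y'\in\hat Y}(y-y')^\top\hat\Sigma_k(y-y')$. Draw arms independently from a mixture $x$ on $\hat{\mathcal K}$ that minimizes $\sum_kx_k\hat\sigma_k^2$ subject to $\sum_kx_k\hat c_k\le\tau+\sqrt\varepsilon\,\mathbf 1$ and $\sum_kx_k\hat r_k\ge\hat v-\sqrt\varepsilon$.

3. *Re-solve.* With $n$ rounds and budget $B$ left, find a mixture $x$ that maximizes $\sum_kx_k\hat r_k$ subject to $\sum_kx_k(\hat c_k-\varepsilon\mathbf 1)^+\le B/n$. Select an arm of largest weight. If $m=1$ and this arm is not null, replace it by the arm of least empirical variance among the non-null arms whose $(\hat r,\hat c)$ is within $2\varepsilon$ of its own. Pull the arm and repeat.

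If an instruction is undefined, the null arm is pulled.

**Theorem 1.** *On every fixed instance, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=\begin{cases}O(\log^4T),&m=1,\\ o(\sqrt T),&m=2,\\ O(\sqrt T),&m\ge3.\end{cases}$$

The proof is in Appendix A. Two points explain the statement.

- Re-solving keeps the excess $H$ polylogarithmic for every $m$. We have not optimized the power of the logarithm. Any polynomial regret therefore comes from the term $\varphi(W)$.

- For $m\le2$, there are only two situations. If $Y$ is a segment or a point, it suffices to minimize one variance. Otherwise, every free arm has mean consumption exactly $\tau$, so the learner can read off the noise. Three resources are the fewest for which neither need hold.

## 4 Information theoretic lower bounds

In both results below, the policy may know the family of instances. Only the value of the parameter is hidden.

Let $m=3$ and $\tau=(\frac12,\frac12,\frac12)$. For $\theta\in\Theta=[1,\frac32]^2$, put
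$$d=d(\theta)=\tfrac1{100}(2\theta_1-1,\ 2\theta_2-1,\ -1).$$
The instance $\nu_\theta$ has three arms, each with constant reward $1$.

| Arm | Mean consumption | Variance, resource 1 | Variance, resource 2 |
|---|---|---|---|
| $\mathsf o$ | $\tau+d$ | $\theta_1^2/16$ | $\theta_2^2/64$ |
| $\mathsf a$ | $\tau-d$ | $\theta_1^2/16$ | $\theta_2^2/64$ |
| $\mathsf b$ | $\tau-d$ | $\theta_1^2/64$ | $\theta_2^2/16$ |

Consumption of resource 3 is deterministic. The other two coordinates are independent and take values in $\{0,\frac12,1\}$. A coordinate with mean $\frac12+e$ and variance $s$ equals $1$ with probability $2(s+e^2)+e$ and equals $0$ with probability $2(s+e^2)-e$. On $\Theta$, all three probabilities exceed $1/100$.

**Theorem 2.** *There is a universal constant $\gamma>0$ such that, for every policy,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\nu_\theta)}{\sqrt T}\ge\gamma\qquad\text{for Lebesgue-almost every }\theta\in\Theta.$$
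*This remains true if the policy receives $T$ free samples from each arm before it starts.*

- The rate matches Theorem 1. With three resources, fixing the instance in advance gains nothing in the order of the regret.

- The rewards are known, and the optimal mixtures do not depend on $\theta$: they give weight $\frac12$ to $\mathsf o$ and split the rest between $\mathsf a$ and $\mathsf b$. Identifying the optimal mixtures is therefore not enough for low regret.

- An informed policy first completes nearly all its pulls of $\mathsf o$. It sees which resource has been unlucky, and then chooses between $\mathsf a$ and $\mathsf b$ accordingly. A learner cannot distinguish this luck from a change of order $T^{-1/2}$ in $\theta$. Free samples do not help, so the difficulty is not one of exploration.

Next, let $m=2$ and $\tau=(\frac12,\frac12)$. For $\alpha\in[\frac14,\frac12]$, the instance $\nu_\alpha$ has six arms, in three pairs.

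| Pair | Reward | Mean consumption |
|---|---|---|
| base | $1$ | $(\frac12,\frac12)$ |
| first saver | Bernoulli$(1-\alpha/4)$ | $(\frac14,\frac12)$ |
| second saver | $7/8$ | $(\frac12,\frac14)$ |

In each pair, the arm of type $\mathsf a$ adds noise $(\pm\frac14,\pm\frac18)$ to the mean consumption, and the arm of type $\mathsf b$ adds $(\pm\frac18,\pm\frac14)$. The signs are fair, and are independent of each other and of the reward.

**Theorem 3.** *For every policy, there is a dense $G_\delta$ set of $\alpha\in[\frac14,\frac12]$ on which*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\nu_\alpha)}{T^p}=\infty\qquad\text{for every }p<\tfrac16 .$$

- All consumption distributions are known here. A single unknown Bernoulli mean rules out consistency.

- The parameter $\alpha$ is the price of correcting an overuse of resource 1, so it determines where the noise should be sent. It can be learned only by pulling the first saver, and those pulls are wasted if resource 1 turns out to be plentiful.

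- The proof shows that a policy with small regret would force the limiting value of (3) to be affine in $\alpha$ on some interval. A maximum principle shows that it is affine on no interval.

## 5 General number of constraints

The examples of Section 4 are unaffected by adding arms that return zeros, by adding resources that are never consumed, or by scaling a resource and its budget by the same factor. Theorems 1–3 therefore give the following classification.

**Corollary 4.** *Fix $K\ge6$, $m\ge1$ and $\tau\in(0,\frac12]^m$.*

*(i) A consistent policy exists if and only if $m=1$.*

*(ii) A policy with regret $o(\sqrt T)$ on every instance exists if and only if $m\le2$.*

## 6 Concluding remarks

When constraints apply to individual arms, their number has little effect on regret. When they apply to totals, one, two and three constraints give three different regimes. In particular, for $m\ge2$, every logarithmic regret theorem for bandits with knapsacks must exclude some instances. An asymptotic lower bound stated for policies that are consistent on all instances is vacuous in the range of Corollary 4.

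Our hard instances are degenerate, as they must be in view of Li et al. (2021). They describe budgets that exactly match the mean consumption of an optimal plan.

The exact exponent for $m=2$ remains open. Heuristically, learning $\alpha$ to accuracy $\delta$ costs $\delta^{-2}$, while an error of $\delta$ costs $\delta^2\sqrt T$. This suggests the rate $T^{1/4}$ for the family in Theorem 3, which we have not proved.

## Appendix A: Upper bounds

We prove Theorem 1. Throughout, $T$ is large, $|\cdot|$ is the Euclidean norm, and $\kappa$ is a constant that does not depend on $T$ or the policy and may change from line to line. An event is *negligible* if its probability is $O(T^{-p})$ for every $p$. Since $|D|,|H|\le\kappa T$, such events contribute $o(1)$ to their expectations. Under any policy, $W$ is a sum of bounded martingale differences, so $\mathbb EW=0$ and $\mathbb E|W|\le\kappa\sqrt T$.

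We use Hoffman's (1952) bound. For a fixed matrix $A$ there is a $\kappa$ such that, for every $b$ with $\{x:Ax\le b\}$ nonempty, each point $x$ is within $\kappa|(Ax-b)^+|$ of that set.

Under any policy, $\sum_kN_kc_k\le T\tau+\mathbf 1-W$ and $\sum_kN_kr_k=Tv-\varphi(W)-H$. Hoffman's bound then gives
$$\operatorname{dist}(N,\,T\mathcal X^*)\le\kappa(1+|W|+H^+). \tag{4}$$
In particular, the number of pulls of non-free arms obeys the same bound.

### A.1 Upper bounding the excess

Let $G_1$ be the event that $|\sum_{s>t}(C_s-c_{I_s})|\le\varepsilon(T-t)$ for all $t\le T-\ell^4$. By Azuma's inequality, its complement is negligible under any policy.

**Lemma 2.** *For each instance there is a $\delta>0$ with the following property. Let $n_0=T-t_0\ge\ell^4$. Suppose that after round $t_0$ a policy uses the selection rule of Step 3, with mean estimates accurate to within $\varepsilon$. It may replace the selected arm by any arm with the same true means. Suppose also that*
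$$B_{t_0}/n_0=\tau+\lambda+e,\qquad \lambda\ge0,\quad \lambda\perp Y,\quad |e|\le\delta. \tag{5}$$
*Then, almost surely on $G_1$, we have $H\le\ell^4+\kappa N'$, where $N'$ counts the non-free pulls up to round $t_0$.*

*Proof.* The function $\mathrm{LP}(1,\cdot)$ is nondecreasing, concave, piecewise linear and Lipschitz on $\mathbb R^m_+$. Its superdifferential at $\tau$ is $Y$. Choose $\delta<\frac12\min_i\tau_i$ such that
$$\mathrm{LP}(1,\tau+e')=v+\min_{y\in Y}y\cdot e'\qquad\text{for }|e'|\le2\delta. \tag{6}$$
Define
$$Q_t=T\tau+\mathbf 1-W-\sum_{s\le t}c_{I_s},\qquad h_t=\sum_{s\le t}r_{I_s}+\mathrm{LP}(T-t,Q_t).$$
Here $Q_t\ge Q_T=B_T+\mathbf 1\ge0$.

Take $t\ge t_0$ with $n=T-t\ge\ell^4$ and $B_t\ge0$. Let $\hat x$ be the mixture computed for round $t+1$ and $k$ the selected arm, so that $\hat x_k\ge1/(K+1)$. If $c_{k,i}>0$, then $B_{t,i}\ge n(c_{k,i}-2\varepsilon)/(K+1)\ge1$. If $c_{k,i}=0$, the pull consumes none of resource $i$. By induction, no budget is exceeded in these rounds.

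Put $q=Q_t/n$. On $G_1$ we have $|q-B_t/n|\le\kappa\varepsilon$. The consumptions used in Step 3 lie between $c_j-2\varepsilon\mathbf 1$ and $c_j$. Therefore
$$\sum_j\hat x_jc_j\le q+\kappa\varepsilon\mathbf 1,\qquad \sum_j\hat x_jr_j\ge\mathrm{LP}(1,B_t/n)-2\varepsilon\ge\mathrm{LP}(1,q)-\kappa\varepsilon .$$
By Hoffman's bound, some maximizer $x$ for $\mathrm{LP}(1,q)$ lies within $\kappa\varepsilon$ of $\hat x$, and hence has $nx_k\ge1$. It follows that $\mathrm{LP}(n,Q_t)=r_k+\mathrm{LP}(n-1,Q_t-c_k)$, that is, $h_{t+1}=h_t$.

Iterating until fewer than $\ell^4$ rounds remain gives $\sum_kr_kN_k\ge h_{t_0}-\ell^4$. By (5), (6) and monotonicity,
$$h_{t_0}\ge\sum_{s\le t_0}r_{I_s}+n_0v+\min_{y\in Y}y\cdot(Q_{t_0}-n_0\tau)\ge Tv-\max_{y\in Y}\Big(y\cdot W+\sum_{s\le t_0}\Delta_{I_s}(y)\Big).$$
The maximum is at most $\varphi(W)+\kappa N'$. ∎

We now apply the lemma to Algorithm 1. Let $G_2$ be the event that all estimates $(\hat r_k,\hat c_k)$ and $\hat\Sigma_k$ are within $\varepsilon$ of the truth. Its complement is negligible. If $m\ne2$, then (5) holds at the end of Step 1 with $\lambda=0$.

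Let $m=2$ and work on $G_2$. On the bounded set $\{y\ge0:y\cdot\tau\le2\}$, which contains $Y$ and $\hat Y$, we have $|\hat g-g|\le\kappa\varepsilon$. Hence $|\hat v-v|\le\kappa\varepsilon$ and $Y\subseteq\hat Y\subseteq\{g\le v+2\sqrt\varepsilon\}$. By Hoffman's bound, $\hat Y$ is within Hausdorff distance $\kappa\sqrt\varepsilon$ of $Y$. So $\hat{\mathcal K}$ is exactly the set of free arms, and branch (a) is taken exactly when every free arm has $c_k=\tau$.

In branch (a), outside a negligible event, Step 2 ends with $B_{t_0}=n_0\tau+O(T\varepsilon)$.

In branch (b), every mixture in $\mathcal X^*$ is admissible. By Hoffman's bound, the chosen mixture is within $\kappa\sqrt\varepsilon$ of some $x^*\in\mathcal X^*$. Outside a negligible event,
$$B_{t_0}=n_0\tau+t_0\Big(\tau-\sum_kx_k^*c_k\Big)+O(T\sqrt\varepsilon).$$

These computations ignore the stopping rule. This is justified because they give $B_{t_0}>0$ and $B_t$ is nonincreasing. Since $T\sqrt\varepsilon=o(n_0)$, condition (5) holds in both branches. Step 2 pulls only free arms, so for every $m$,
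$$H\le\kappa\ell^4\quad\text{outside a negligible event.} \tag{7}$$

By (2), Algorithm 1 has $\mathbb ED\le\kappa\sqrt T$. By (1), every policy has $\mathbb ED\ge-\kappa$. This proves Theorem 1 for $m\ge3$.

For $m\le2$, a free arm with $c_k\ne\tau$ confines $Y$ to a hyperplane. The next two subsections therefore cover all remaining instances.

### A.2 Instances where $Y$ is a segment or a point

This subsection covers $m=1$, and $m=2$ with some free arm having $c_k\ne\tau$.

**Lemma 3.** *Let $(M_t)_{t\le T}$ be a real martingale with $M_0=0$, increments bounded by a constant $b>0$, and predictable quadratic variation $\langle M\rangle$. Let $0\le S\le b^2T$. Let $\zeta$ be the first time that $\langle M\rangle_t\ge S$, or $T$ if there is none. Then*
$$\mathbb E|M_\zeta|-\kappa\ell\ \le\ \sqrt{2S/\pi}\ \le\ \mathbb E\sqrt{M_T^2+(S-\langle M\rangle_T)^+}+\kappa\ell .$$

*Proof.* Let $f(w,s)=\mathbb E|w+\sqrt s\,\xi|$ with $\xi$ standard normal. Then
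$$\partial_sf=\tfrac12\partial_w^2f,\qquad |\partial_w^3f|\le\kappa/s,\qquad |\partial_s^2f|\le\kappa s^{-3/2},\qquad |w|\le f\le\sqrt{w^2+s}.$$
Put $s_t=S+2b^2-\langle M\rangle_t$. For $1\le t\le\zeta$, we have $s_t\ge\max(b^2,s_{t-1}/2)$. By Taylor's formula, the conditional drift of $f(M_t,s_t)$ in step $t\le\zeta$ is at most $\kappa(s_{t-1}-s_t)/s_t$ in absolute value. These bounds sum to at most $\kappa\ell$. Hence $|\mathbb Ef(M_\zeta,s_\zeta)-\sqrt{2S/\pi}|\le\kappa\ell$, which gives the first inequality.

For the second, note that $s_\zeta\le2b^2+(S-\langle M\rangle_T)^+$ and that the last term is known at time $\zeta$. Conditional Jensen's inequality then allows us to replace $M_\zeta$ by $M_T$. ∎

Let $u$ be the difference of the endpoints of $Y$. Put
$$M_t=\sum_{s\le t}u\cdot(C_s-c_{I_s}),\qquad \sigma_k^2=u^\top\Sigma_ku,\qquad S=T\min_{x\in\mathcal X^*}\sum_kx_k\sigma_k^2 .$$
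Then $\mathbb ED=\frac12\mathbb E|M_T|+\mathbb EH$ and $\langle M\rangle_T=\sum_kN_k\sigma_k^2$. If $u=0$, then (7) already gives regret $O(\ell^4)$. Assume $u\ne0$.

*Any policy.* By (4), $(S-\langle M\rangle_T)^+\le\kappa(1+|W|+H^+)$. Lemma 3 and the bound $\mathbb EH-\kappa\sqrt{\mathbb EH^+}\ge-\kappa$ give
$$\mathbb ED\ge\sqrt{S/(2\pi)}-\kappa T^{1/4}. \tag{8}$$
If $m=1$, then $|W|\le\kappa|M_T|$, so
$$\sqrt{M_T^2+(S-\langle M\rangle_T)^+}\le|M_T|+\kappa+\kappa\sqrt{H^+}.$$
In that case the error term in (8) improves to $\kappa\ell$.

*Algorithm 1, $m=2$.* On $G_2$ we have $|\hat\sigma_k^2-\sigma_k^2|\le\kappa\sqrt\varepsilon$. Steps 1 and 3 last $o(T)$ rounds. Hence $\mathbb E(\langle M\rangle_T-S)^+=o(T)$, and so $\mathbb E(M_T-M_\zeta)^2=o(T)$. Lemma 3 and (7) give $\mathbb ED\le\sqrt{S/(2\pi)}+o(\sqrt T)$. With (8), the regret is $o(\sqrt T)$.

*Algorithm 1, $m=1$.* Since $u\neq0$, all free arms have the same means $(v,\tau)$. On $G_2$, every free pull in Step 3 therefore has $\sigma_k^2=S/T$. By (4) and (7), outside a negligible event,
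$$\langle M\rangle_T-\langle M\rangle_\zeta\le(\langle M\rangle_T-S)^+\le\kappa(\ell^4+|M_T|).$$
Let $\mu$ be the conditional expectation of $|M_T|$ at time $\zeta$. Then $\mu^2\le M_\zeta^2+\kappa\mu+Z$ for some $Z\ge0$ with $\mathbb EZ\le\kappa\ell^4$. Hence $\mu\le|M_\zeta|+\kappa+\sqrt Z$. Lemma 3 and (7) give $\mathbb ED\le\sqrt{S/(2\pi)}+\kappa\ell^4$. With the improved form of (8), the regret is $O(\ell^4)$.

### A.3 Two resources: instances where every free arm has $c_k=\tau$

Let $V_n$ and $U$ be given by (3) and Lemma 1 for the consumption noise of the free arms.

*Any policy.* In $W$, replace the increment of each non-free pull by an independent increment of a fixed free arm. The result is a $T$-step controlled walk. By (4), its expected distance from $W$ is at most $\kappa(\sqrt T+\mathbb EH^+)^{1/2}$. Hence
$$\mathbb ED\ge V_T(0)-\kappa T^{1/4}=\sqrt T\,U(0,1)-o(\sqrt T).$$

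*Algorithm 1.* Condition on an outcome of Step 1 in $G_2$. Let $\hat V$ be the recursion solved in Step 2(a). Let $V^\circ$ be the recursion with step laws $\mathcal N(0,\Sigma_k)$ and terminal cost $\varphi$. All these value functions are $\kappa$-Lipschitz, and the two terminal costs differ at $z$ by at most $\kappa\sqrt\varepsilon|z|$.

By Lindeberg's replacement argument, a normalized block sum from arm $k$ is within Wasserstein-1 distance $\kappa L^{-1/6}$ of $\mathcal N(0,\Sigma_k)$. That law is within $\kappa\sqrt\varepsilon$ of $\mathcal N(0,\hat\Sigma_k)$. Summing these errors over the $J$ blocks, the final state $z_J$ satisfies
$$\mathbb E\varphi(z_J)\le\hat V_J(0)+\kappa J\sqrt\varepsilon\le V_J^\circ(0)+\kappa J\sqrt\varepsilon=\sqrt J\,(U(0,1)+o(1)).$$
The last step uses Lemma 1(a) and $J\varepsilon\to0$.

Only $o(T)$ rounds lie outside the blocks, so $\mathbb E\varphi(W)\le\sqrt T\,U(0,1)+o(\sqrt T)$. With (7), the regret is $o(\sqrt T)$. This completes the proof of Theorem 1. ∎

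## Appendix B: Lower bounds

Both proofs use Lemma 1 with
$$\Sigma_{\mathsf a}=\operatorname{diag}(\tfrac1{16},\tfrac1{64}),\qquad \Sigma_{\mathsf b}=\operatorname{diag}(\tfrac1{64},\tfrac1{16}).$$
Put $\mathcal D=\mathcal L_{\mathsf a}-\mathcal L_{\mathsf b}=\frac3{128}(\partial_1^2-\partial_2^2)$ and $\Gamma=\mathcal DU$. The function $\Gamma$ is continuous for $s>0$. Writing $\Gamma^\pm=\max(\pm\Gamma,0)$, the equation for $U$ says that
$$\mathcal L_{\mathsf a}U-\partial_sU=\Gamma^+,\qquad \mathcal L_{\mathsf b}U-\partial_sU=\Gamma^-. \tag{9}$$

### B.1 Three resources: proof of Theorem 2

For $\nu_\theta$ we have $v=1$ and $D=N_0$, and the three non-null arms are free. The set $Y$ consists of the $y\ge0$ with $y\cdot d=0$ and $y\cdot\tau\le1$. When $y\cdot d=0$, we have $y\cdot\tau=\theta_1y_1+\theta_2y_2$. Since $W_3=0$,
$$\varphi(W)=\psi(W_1/\theta_1,\,W_2/\theta_2),\qquad \psi(z)=\max(0,z_1,z_2).$$

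Let $U$ have initial value $\psi$, and put $u^*=\mathbb E\,U(\xi,1)$ with $\xi\sim\mathcal N(0,\Sigma_{\mathsf a})$. Neither depends on $\theta$. The *scaled noise* of a pull consists of the first two coordinates of its consumption noise, divided by $\theta_1$ and $\theta_2$. Its covariance is $\Sigma_{\mathsf a}$ for arms $\mathsf o$ and $\mathsf a$, and $\Sigma_{\mathsf b}$ for arm $\mathsf b$.

**Step 1: the cost of wrong choices.** Fix a policy and let $n=\lfloor T/2\rfloor$. Generate in advance the policy's random seed, its free samples, and a list of $T$ outcomes for each arm. After round $T$, add fictitious pulls of $\mathsf o$ and $\mathsf a$ until $\mathsf o$ and the pair $\{\mathsf a,\mathsf b\}$ have each been pulled at least $n$ times.

Let $k_i$ be the arm used in the $i$th pull of the pair. It is a function of the seed and the samples that does not involve $\theta$. Let $\sqrt n\,Z_i$ be the total scaled noise of the first $n$ pulls of $\mathsf o$ and the first $i$ pulls of the pair.

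Reveal the seed, the free samples and the whole list of $\mathsf o$ at index $0$, and then reveal the outcomes of the pair one at a time. In this filtration $k_{i+1}$ is known at index $i$. The increment $Z_{i+1}-Z_i$ is conditionally centered, has covariance $\Sigma_{k_{i+1}}/n$, and has size $O(n^{-1/2})$. Define
$$\rho_i=\Gamma^+(Z_i,1-\tfrac in)\,\mathbb 1\{k_{i+1}=\mathsf a\}+\Gamma^-(Z_i,1-\tfrac in)\,\mathbb 1\{k_{i+1}=\mathsf b\}.$$

Fix $\eta\in(0,1)$. By Taylor's formula, Lemma 1(b) and (9), the process $U(Z_i,1-i/n)$ has drift $\rho_i/n+o(1/n)$ for $i<(1-\eta)n$. By Lemma 1(a), the remaining steps change its expectation by $O(\sqrt\eta)$. By the central limit theorem, $\mathbb E\,U(Z_0,1)\to u^*$. Hence
$$\mathbb E\psi(Z_n)=u^*+\frac1n\sum_{i<(1-\eta)n}\mathbb E\rho_i+O(\sqrt\eta)+o(1), \tag{10}$$
uniformly in $\theta$ and in the policy.

**Step 2: the informed policy.** Fix $\theta$ and let $n'=\lfloor(T-T^{3/4})/2\rfloor$. Pull $\mathsf o$ for $n'$ rounds. Then make $n'$ pulls of the pair, choosing $\mathsf b$ exactly when $\Gamma(Z_i,1-i/n')>0$, with $Z_i$ now defined using $n'$. Then re-solve with the true means.

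Outside a negligible event, no budget is exceeded before re-solving starts, and (5) holds with $\lambda=0$. So $\mathbb EH=O(\ell^4)$ by Lemma 2. Every $\rho_i$ in (10) is zero, and the last $T-2n'$ rounds contribute noise of expected size $O(T^{3/8})$. This policy therefore has $\mathbb ED\le\sqrt n\,(u^*+o(1))$.

For the policy under study, define $f_T(\theta)=\mathbb E_\theta N_0/\sqrt n-u^*$, a continuous function of $\theta$. We have shown that, for each fixed $\theta$,
$$\mathrm{Reg}_T(\nu_\theta)\ge\sqrt n\,(f_T(\theta)-o(1)). \tag{11}$$

**Step 3: reduction to (10).** Put $X=N_{\mathsf o}-N_{\mathsf a}-N_{\mathsf b}$. The inequalities $B_{T,3}\ge-1$ and $B_{T,1}\ge-1$ read
$$-X/100\le N_0/2+1,\qquad d_1X\le N_0/2+1-W_1 .$$
Since $d_1\ge1/100$, they imply
$$|N_{\mathsf o}-n|+|N_{\mathsf a}+N_{\mathsf b}-n|\le\kappa(1+N_0+|W|).$$
In the actual order of the pulls, the difference between $\sqrt n\,Z_n$ and $(W_1/\theta_1,W_2/\theta_2)$ is a sum of scaled noises with predictable coefficients in $\{-1,0,1\}$. The left side above counts the nonzero coefficients. So if $f_T(\theta)\le1$, this difference has expected size $O(T^{1/4})$.

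Also, $N_0\ge\varphi(W)-2$ by (2). We now use (10), the nonnegativity of $\rho_i$, and let $\eta\downarrow0$. For each $\delta\in(0,1)$, uniformly in $\theta$,
$$f_T(\theta)\le1\quad\Longrightarrow\quad f_T(\theta)\ge\frac1n\sum_{i<\delta n}\mathbb E_\theta\rho_i-o(1). \tag{12}$$

**Step 4: two nearby instances.** The function $\Gamma(\cdot,1)$ is not identically zero. Otherwise, scaling would give $\Gamma\equiv0$, and letting $s\downarrow0$ would give $\mathcal D\psi=0$ as a distribution. That is false, because $\psi=z_1^+$ near $(0,-1)$.

Exchanging the coordinates preserves $U$ and reverses the sign of $\Gamma$. Hence there are points $z^\oplus,z^\ominus$ and constants $\beta,r,\delta>0$ such that, for $s\in[1-\delta,1]$,
$$\Gamma(z,s)\ge\beta\ \text{ if }|z-z^\oplus|\le4r,\qquad \Gamma(z,s)\le-\beta\ \text{ if }|z-z^\ominus|\le4r .$$
Put $h=z^\oplus-z^\ominus$. Reduce $\delta$ so that $\delta<1$, $\delta|h|\le r$ and $\delta\le r^2/2$.

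Define $\theta'_j=\theta_j(1+50h_j/\sqrt n)$, and suppose that $\theta,\theta'\in\Theta$. Let $Z_i$ and $Z_i'$ be computed from the same samples, using $\theta$ and $\theta'$ respectively. Since $d_j(\theta')=d_j(\theta)+\theta_jh_j/\sqrt n$,
$$Z'_{i,j}=\frac{\theta_j}{\theta'_j}\Big(Z_{i,j}-\big(1-\tfrac in\big)h_j\Big),\qquad j=1,2. \tag{13}$$

Let $\mathcal E$ be the event that $|Z_0-z^\oplus|\le r$ and $|Z_i-Z_0|\le r$ for all $i<\delta n$. By the central limit theorem and Doob's inequality, $\mathbb P_\theta(\mathcal E)\ge p_0$ for a universal $p_0>0$ and all large $T$. On $\mathcal E$, these $Z_i$ lie within $2r$ of $z^\oplus$. By (13), the corresponding $Z_i'$ lie within $4r$ of $z^\ominus$.

Let $\mathcal E_{\mathsf a}$ be the part of $\mathcal E$ on which at least half of the arms $k_{i+1}$, $i<\delta n$, equal $\mathsf a$. Let $\mathcal E_{\mathsf b}=\mathcal E\setminus\mathcal E_{\mathsf a}$. The normalized sum in (12) is then at least $\frac12\beta\delta\,\mathbb P_\theta(\mathcal E_{\mathsf a})$ at $\theta$, and at least $\frac12\beta\delta\,\mathbb P_{\theta'}(\mathcal E_{\mathsf b})$ at $\theta'$.

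The samples consist of $12T$ independent three-point variables. Their probabilities exceed $1/100$ and change by $O(n^{-1/2})$ between $\theta$ and $\theta'$. So the likelihood ratio has second moment at most $(1+\kappa/n)^{12T}\le\kappa$. By Cauchy–Schwarz, $\mathbb P_{\theta'}(\mathcal E_{\mathsf b})\ge\mathbb P_\theta(\mathcal E_{\mathsf b})^2/\kappa$.

One of $\mathcal E_{\mathsf a}$ and $\mathcal E_{\mathsf b}$ has $\mathbb P_\theta$-probability at least $p_0/2$. Hence there is a universal $\gamma_0>0$ such that, for all large $T$ and all such pairs,
$$\max\{f_T(\theta),f_T(\theta')\}\ge\gamma_0. \tag{14}$$

**Step 5: a fixed instance.** Let $\Theta_j=\{\theta\in\Theta:f_T(\theta)<\gamma_0\text{ for all }T\ge j\}$. The linear map $\theta\mapsto\theta'$ tends to the identity as $T\to\infty$. If $\Theta_j$ had positive measure, it would meet its image under this map for all large $T$, contradicting (14).

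So every $\Theta_j$ is null. For almost every $\theta$, we thus have $f_T(\theta)\ge\gamma_0$ infinitely often. By (11), the theorem holds with $\gamma=\gamma_0/\sqrt2$. ∎

### B.2 Two resources: proof of Theorem 3

For $\nu_\alpha$ we have
$$v=1,\qquad Y=[0,\alpha]\times[0,\tfrac12],\qquad \varphi_\alpha(w)=\alpha w_1^++\tfrac12w_2^+ .$$
Let $N_*$ be the number of pulls of the first saver pair, whose gap is $(\alpha-y_1)/4$. The null arm has gap at least $\frac12$ on $Y$. Apply (1) at a maximizer of $y\cdot W$, which has $y_1=0$ when $W_1<0$. This gives
$$H\ge\tfrac1{16}\big(N_0+N_*\mathbb 1\{W_1<0\}\big)-1. \tag{15}$$

Let $V_n^\alpha$ and $U^\alpha$ correspond to $\varphi_\alpha$ and the two noise types. Put $\Phi_T(\alpha)=V_T^\alpha(0)$ and $\Phi(\alpha)=U^\alpha(0,1)$. The functions $\Phi_T/\sqrt T$ are concave, uniformly bounded and uniformly Lipschitz, and they converge to $\Phi$. The next lemma is proved in B.3.

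**Lemma 4.** *The function $\Phi$ is not affine on any nondegenerate subinterval of $[\frac14,\frac12]$.*

**Step 1: the informed policy.** Re-solve from the start with the true means. Within the selected pair, pull the noise type prescribed by (3). In null rounds, simulate the prescribed increment, so that a full $T$-step walk is generated.

Lemma 2 gives $\mathbb EH=O(\ell^4)$, and (15) then gives $\mathbb EN_0=O(\ell^4)$. The simulated increments therefore have total expected size $O(\ell^2)$. So this policy has $\mathbb ED\le\Phi_T(\alpha)+O(\ell^4)$.

Now fix any policy. For rational $p\in(0,\frac16)$ and integer $j\ge1$, let
$$\mathcal A_{p,j}=\{\alpha:\ \mathbb E_\alpha D-\Phi_T(\alpha)\le jT^p\text{ for all }T\}.$$
These sets are closed, because $\mathbb E_\alpha D$ is a polynomial in $\alpha$. Every $\alpha$ at which the conclusion of the theorem fails lies in one of them. By Baire's theorem, it suffices to show that none contains an open interval. Suppose that $\mathcal A_{p,j}$ contains the open interval $\mathcal I$.

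**Step 2: conditioning on the rewards.** Let $\omega\in\{0,1\}^T$ list the successive rewards of the first saver pair, generated in advance. Given $\omega$, the law of the run does not depend on $\alpha$, and $W$ is still centered. Define
$$F(\omega)=\mathbb E[W_1^+\mid\omega]=\mathbb E[W_1^-\mid\omega],\qquad e(\omega)=\mathbb E\big[N_0+N_*\mathbb 1\{W_1<0\}\mid\omega\big],$$
$$\Lambda_\omega(\alpha)=\alpha F(\omega)+\tfrac12\mathbb E[W_2^+\mid\omega]+\tfrac1{32}e(\omega)+8 .$$

Adding an independent increment of type $\mathsf a$ in each null round turns $W$ into a $T$-step controlled walk. This changes the conditional mean of $\varphi_\alpha$ by at most $\sqrt{e(\omega)}\le e(\omega)/32+8$. Hence the line $\Lambda_\omega$ lies above $\Phi_T$ on $[\frac14,\frac12]$, for every $\omega$.

On the other hand, (2) and (15) give, for $\alpha\in\mathcal I$,
$$\mathbb E_\alpha\Big[\Lambda_\omega(\alpha)-\Phi_T(\alpha)+\tfrac1{32}e(\omega)\Big]\le R:=jT^p+9. \tag{16}$$
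The quantity in brackets is nonnegative.

**Step 3: the slope depends mostly on the first rewards.** For an integer $M\ge1$, write
$$F(\omega)=\mathbb E[W_1^-\mathbb 1\{N_*\le M\}\mid\omega]+\mathbb E[W_1^-\mathbb 1\{N_*>M\}\mid\omega].$$
The first term depends only on $\omega_1,\dots,\omega_M$. For the second, Markov's inequality gives $\mathbb P(W_1<0,\,N_*>M\mid\omega)\le e(\omega)/M$. By Azuma's inequality, the event $|W_1|>\sqrt{T\ell}$ contributes at most $1$. So if $\omega$ and $\omega'$ agree in their first $M$ entries,
$$|F(\omega)-F(\omega')|\le\sqrt{T\ell}\,\frac{e(\omega)+e(\omega')}M+2. \tag{17}$$

**Step 4: second differences.** Let $\delta=T^{-1/6}$ and $M=\lfloor1/(10\delta^2)\rfloor$, and take $\alpha$ with $\alpha\pm\delta\in\mathcal I$. The reward laws at $\alpha+\delta$ and $\alpha-\delta$ have KL divergence at most $5\delta^2$. By Pinsker's inequality, reward lists $\omega^+$ and $\omega^-$ with these laws can be coupled so that their first $M$ entries agree with probability at least $\frac12$.

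By Markov's inequality, each list makes the bracket in (16), at its own parameter, exceed $5R$ with probability at most $\frac15$. So there is a realization in which the first $M$ entries agree and both brackets are at most $5R$. For this realization, $e(\omega^\pm)\le160R$ and
$$\Phi_T(\alpha)\le\Lambda_{\omega^\pm}(\alpha)\le\Phi_T(\alpha\pm\delta)+5R\mp\delta F(\omega^\pm).$$
Adding the two inequalities and using (17) and concavity, we obtain
$$0\le\frac{2\Phi_T(\alpha)-\Phi_T(\alpha+\delta)-\Phi_T(\alpha-\delta)}{\delta^2\sqrt T}\le\kappa\Big(\frac R{\delta^2\sqrt T}+R\delta\sqrt\ell\Big)=O\big(T^{p-1/6}\sqrt\ell\big),$$
uniformly in $\alpha$.

Multiply by a smooth function $\chi$ with compact support in $\mathcal I$, integrate, and move the second difference onto $\chi$. Letting $T\to\infty$ gives $\int\Phi\chi''=0$. So $\Phi$ is affine on $\mathcal I$, which contradicts Lemma 4. ∎

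### B.3 Strict concavity of the limiting value: proof of Lemma 4

Write $\Gamma_\alpha=\mathcal DU^\alpha$. Let $q_s$ be the density of $\mathcal N(0,s/64)$, and put $h(z,s)=\frac3{256}q_s(z_2)$.

**Step 1: the negative part at small times.** We claim that, for every $\alpha$,
$$0\le\Gamma_\alpha^-\le h,\qquad h(\cdot,s)-\Gamma_\alpha^-(\cdot,s)\to0\ \text{ in }L^1_{\rm loc}\text{ as }s\downarrow0. \tag{18}$$

Let $P_{\mathsf a}$ and $P_{\mathsf b}$ be the one-step averaging operators of the two noise types. They commute. Put $\gamma_n=(P_{\mathsf a}-P_{\mathsf b})V_n^\alpha$. Then $V_{n+1}^\alpha=P_{\mathsf b}V_n^\alpha-\gamma_n^-$, and applying $P_{\mathsf a}-P_{\mathsf b}$ gives
$$\gamma_{n+1}=P_{\mathsf b}\gamma_n^+-P_{\mathsf a}\gamma_n^- .$$
Hence $\gamma_n^-\le P_{\mathsf a}^n\gamma_0^-$.

Let $f(z)=\frac12z_2^+$. By convexity, $(P_{\mathsf a}-P_{\mathsf b})z_1^+\ge0$ and $(P_{\mathsf b}-P_{\mathsf a})f\ge0$. So $\gamma_0^-\le(P_{\mathsf b}-P_{\mathsf a})f$, and therefore
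$$(P_{\mathsf a}-P_{\mathsf b})(V_n^\alpha-P_{\mathsf a}^nf)\ge0 .$$

Rescale as in Lemma 1(a), integrate against a nonnegative smooth function of compact support, and move the symmetric operator $P_{\mathsf a}-P_{\mathsf b}$ onto that function. The rescaled value functions converge locally uniformly, because they are uniformly Lipschitz. On smooth test functions, $n/s$ times the rescaled operator converges to $\mathcal D$. In the limit,
$$\mathcal D\Big(U^\alpha(z,s)-\tfrac12\int(z_2+x)^+q_s(x)\,dx\Big)\ge0,$$
that is, $\Gamma_\alpha\ge-h$.

As $s\downarrow0$, the sum $\Gamma_\alpha+h$ converges as a distribution to $\mathcal D(\alpha z_1^+)$, which vanishes off the line $z_1=0$. Also, $0\le h-\Gamma_\alpha^-\le h+\Gamma_\alpha$. So the convergence in (18) holds on compact sets that avoid this line. Finally, $h(\cdot,s)$ has mass $O(\eta)$ on the strip $|z_1|\le\eta$, uniformly in $s$. This proves (18).

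**Step 2: an affine value forces a common switching region.** Suppose that $\Phi$ is affine on $[\underline\alpha,\overline\alpha]$. For $\lambda\in(0,1)$, let $\alpha=(1-\lambda)\underline\alpha+\lambda\overline\alpha$ and
$$G=U^\alpha-(1-\lambda)U^{\underline\alpha}-\lambda U^{\overline\alpha}.$$
Each $V_n^\alpha(z)$ is a minimum of affine functions of $\alpha$, so $G\ge0$. By assumption, $G(0,1)=0$.

At each point, let $\mathcal L$ be an operator in $\{\mathcal L_{\mathsf a},\mathcal L_{\mathsf b}\}$ that attains the minimum in the equation for $U^\alpha$. Then $\partial_sG\ge\mathcal LG$. The strong maximum principle (Protter and Weinberger, 1967, Chapter 3) applies to uniformly parabolic operators with bounded, possibly discontinuous, coefficients. It says that a nonnegative classical supersolution that vanishes at a point vanishes at all earlier times. So $G=0$ on $\mathbb R^2\times(0,1)$.

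By (9), on this strip,
$$\Gamma_\alpha^-=(1-\lambda)\Gamma_{\underline\alpha}^-+\lambda\Gamma_{\overline\alpha}^- .$$
The open set $\Omega=\{(z,s):0<s<1,\ \Gamma_\alpha(z,s)<0\}$ is therefore the same for all $\alpha\in(\underline\alpha,\overline\alpha)$.

**Step 3: the negative parts coincide.** Take $\alpha_1<\alpha_2$ in this open interval, and put $w=\Gamma_{\alpha_1}^--\Gamma_{\alpha_2}^-$. On $\Omega$, both $U^{\alpha_i}$ solve $\partial_sU=\mathcal L_{\mathsf a}U$. They are therefore smooth there, and $w$ solves the same equation. The function $w$ is continuous on the strip, vanishes outside $\Omega$, and satisfies $|w|\le h$.

Let $X$ be a Brownian motion with covariance $\Sigma_{\mathsf a}$. Fix $(z,s)\in\Omega$ and $s_0\in(0,s)$. The process $w(z+X_t,s-t)$, stopped on leaving $\Omega$ or at $t=s-s_0$, is a bounded martingale. Hence
$$|w(z,s)|\le\mathbb E\,|w(z+X_{s-s_0},s_0)|.$$
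Let $s_0\downarrow0$. By (18), $w(\cdot,s_0)\to0$ in $L^1_{\rm loc}$. The contribution from outside a large box is uniformly small, by $|w|\le h$ and the Gaussian tails of $X$. Thus $w=0$ on the strip.

**Step 4: the contradiction.** By (9), the difference $U^{\alpha_2}-U^{\alpha_1}$ now solves $\partial_sU=\mathcal L_{\mathsf b}U$ on the whole strip. It has linear growth and initial value $(\alpha_2-\alpha_1)z_1^+$. Uniqueness for the heat equation gives
$$\Gamma_{\alpha_2}-\Gamma_{\alpha_1}=\tfrac3{128}(\alpha_2-\alpha_1)\,q_s(z_1)>0$$
everywhere on the strip. On $\Omega$, however, this difference equals $w=0$. So $\Omega$ is empty.

Then (18) says that $h(\cdot,s)\to0$ in $L^1_{\rm loc}$. This is false, because $h(\cdot,s)$ converges to a positive multiple of length measure on the line $z_2=0$. ∎
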